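# On the Number of Unary Predicates that Spatial Conjunction Needs to Express Monadic Second-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuncak and Rinard translate monadic second-order logic into first-order logic with spatial conjunction by supplying one auxiliary unary predicate for each set quantifier. We show that this number is optimal for equivalence-preserving translations whose auxiliary predicates are unary.

For every $k$ we construct an existential sentence with $k+1$ set quantifiers that, on finite directed graphs, is equivalent to no sentence with $k$ auxiliary unary predicates. This holds even if the second sentence may split the edge relation and may quantify its $k$ predicates any number of times. In particular, the number of set variable names gives a strict hierarchy in monadic second-order logic, with no limit on alternation or on first-order variables. This extends a theorem of Otto from the existential fragment to the whole logic.

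On finite forests one auxiliary predicate suffices, but passing from $k+1$ predicates to $k$ has a non-elementary cost in formula size. Finally, we give sentences of size $O(n)$ with only two set variable names whose polynomial-size equivalents in first-order logic with spatial conjunction need $\Omega(n/\log n)$ auxiliary unary predicates.

**Keywords:** spatial conjunction, separation logic, monadic second-order logic, variable hierarchy, succinctness

## 1 Introduction

Spatial conjunction states that a structure can be divided into two parts with given properties. It is the central connective of separation logic [9, 18] and of spatial logics for graphs [4]. Kuncak and Rinard [11] showed that on relational structures it can simulate second-order quantification. Their translation renames the bound second-order variables apart and turns each of them into an *auxiliary predicate* that initially holds everywhere. A quantifier then becomes a spatial conjunction that discards part of the corresponding predicate.

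The vocabulary of the resulting formula grows with the original formula, so it is natural to ask whether a fixed supply of unary predicates would be enough for monadic second-order logic (MSO). Some evidence suggests that it would. One set quantifier is enough for MSO on words [20] and for existential MSO on pictures [14]. Moreover, a spatial formula can record information by deleting edges, and it can split the same predicate many times.

The known lower bounds do not settle the question. Antonopoulos and Dawar [1] separate spatial logic from MSO when there are no auxiliary predicates. Otto [16] shows that $k+1$ set quantifiers are stronger than $k$ in existential MSO, where each set is chosen only once. A lower bound in our setting must hold for formulas that change their $k$ sets repeatedly, under any alternation of quantifiers.

We prove such a bound, and it matches the translation exactly: *some sentences with $n$ set quantifiers need $n$ auxiliary unary predicates*. The proof uses graphs made of many identical blocks. With $k+1$ sets one can give the blocks about $2^a$ different names, where $a$ is a parameter of the block. The blocks are so symmetric that $k$ sets, together with any deletion of edges, produce at most $2^{a^{1-\varepsilon}}$ isomorphism types. Each nested operator multiplies the number of blocks that a formula can count by only a polynomial in the number of types. No fixed formula with $k$ predicates can therefore count to $2^a$ for all $a$.

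**Contributions.** This paper establishes the following results.

1. For every $k\ge0$, some existential MSO sentence with $k+1$ set quantifiers cannot be expressed with $k$ auxiliary unary predicates, even using spatial conjunction and set quantification together (Proposition 7). The result holds on finite acyclic graphs of in-degree at most two, and it implies that
   - (a) the monadic case of the translation in [11] uses the optimal number of unary predicates;
   - (b) MSO with $k+1$ reusable set variables is more expressive than MSO with $k$.
2. On finite forests, a known encoding shows that one predicate suffices (Proposition 8). Nevertheless, $k+1$ predicates are non-elementarily more succinct than $k$, for every $k$ (Proposition 9).
3. The renaming step in [11] cannot be avoided at polynomial cost. For certain sentences of size $O(n)$ with two set variable names, an equivalent formula that has no set quantifiers, $k$ auxiliary unary predicates, and spatial conjunctions nested to depth $d$ must satisfy $(2k+3)\log(d+1)\ge 2n$ (Proposition 10).

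## 2 Preliminaries

This section fixes the structures and the logics that we compare. Logarithms are to base two.

### 2.1 Relational Structures

A *graph* is a finite nonempty set $U$ with a binary relation $E$. A *forest* is an acyclic graph of in-degree at most one. As in [11], a *structure* $e$ over $U$ interprets both the relation symbols and the first-order variables. We write $e[x:=v]$ for an updated structure.

### 2.2 Spatial Conjunction with Auxiliary Predicates

Let $\sigma$ be a set of relation symbols. We say that $e$ *$\sigma$-splits* into $e_1,e_2$ if $e(S)$ is the disjoint union of $e_1(S)$ and $e_2(S)$ for each $S\in\sigma$, and the three structures otherwise agree. Spatial conjunction and spatial implication are defined as follows.

- $F_1\circledast_\sigma F_2$ holds in $e$ if $e$ $\sigma$-splits into some $e_1\models F_1$ and $e_2\models F_2$.
- $F_1\multimap_\sigma F_2$ holds in $e$ if, whenever some $e_2$ $\sigma$-splits into $e$ and some $e_1\models F_1$, we have $e_2\models F_2$.

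We consider three extensions of first-order logic with equality. Each has the vocabulary $E,P_1,\dots,P_k$, where the $P_i$ are unary.

- $\mathrm{SC}_k$ adds $\circledast_\sigma$ for every $\sigma$, including those that contain $E$.
- $\mathrm{MSO}_k$ adds the quantifiers $\exists P_i$. A predicate may be quantified again within its own scope.
- $\mathcal L_k$ adds all of these, and also $\multimap_\sigma$ for $E\notin\sigma$.

A *sentence* has no free first-order variables. We evaluate it on a graph by setting every $P_i$ to $U$, which is the convention of [11]. The *rank* of a formula is the nesting depth of its spatial operators and set quantifiers; first-order quantifiers do not count. The *size* is the number of nodes in the syntax tree. A sentence with $q$ first-order variables and rank $d$ has $q\ge1$ and size at least $q+d$.

The following is the monadic case of the translation in [11, Section 4].

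**Fact 1.** *Every MSO sentence with $n$ set quantifiers is equivalent on graphs to an $\mathrm{SC}_n$ sentence of polynomial size.*

After the bound variables are renamed apart, the translation replaces $\exists P.F$ by the spatial conjunction of $F$ with a formula saying that all split relations other than $P$ are empty.

## 3 Removing One of Many Identical Blocks

This section bounds the number of identical parts of a graph that a formula of $\mathcal L_k$ can count. The argument is a variant of those in [6, 7, 12]. Our version covers the splitting of edges, and its notion of type does not depend on the rank of the formula.

A *template* $B$ is a graph with a possibly empty set of *anchors* and a *root* that is not an anchor. No edge has both ends among the anchors. The graph $N\cdot B$ consists of $N$ copies of $B$ that share the anchors and are otherwise disjoint. The non-anchor nodes of one copy form a *block*.

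Fix $B$, $k$, and a set of $q$ first-order variables. A *state* is a structure on the nodes of some $N\cdot B$ whose edges are a subset of the edges of $N\cdot B$. The values of the $P_i$ and of the $q$ variables are arbitrary. A block is *unmarked* if it contains the value of no variable. Deleting an unmarked block $b$ from a state $e$ with at least two blocks gives a state $e-b$.

Two blocks, in the same state or in different states, have the same *type* if some bijection between them

- maps root to root;
- preserves each $P_i$ and its complement;
- preserves edges and non-edges when extended by the identity on the anchors.

Only the edges present in the states matter here. We write $t(B)$ for the number of types. Two unmarked blocks of the same type in $e$ can be exchanged by an automorphism of $e$ that fixes all other nodes.

We treat the operators of $\mathcal L_k$ together, taking $\neg(F_1\multimap_\sigma\neg F_2)$ as primitive in place of implication. Each of
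$$F_1\circledast_\sigma F_2,\qquad \neg(F_1\multimap_\sigma\neg F_2),\qquad \exists P_i.F_1$$
asserts that there are structures $e_1\models F_1$ and $e_2\models F_2$ related to $e$ in a prescribed way. For the quantifier, take $F_2=F_1$ and let $e_1=e_2$ differ from $e$ at most on $P_i$. We call such a pair $(e_1,e_2)$ a *move* from $e$.

A move adds no edges and changes no variables, so $e_1$ and $e_2$ are states. The condition for being a move is imposed on each tuple separately: for every symbol $S$, the truth values of $S(\bar u)$ in $e,e_1,e_2$ must form an allowed triple. Consequently:

- automorphisms of $e$ map moves to moves;
- a move from $e$ restricts to a move from $e-b$;
- if $b'\ne b$ has the type of $b$ in $e$, then a move from $e-b$ extends to a move from $e$ that does to $b$ what it does to $b'$.

A pair $(\tau_1,\tau_2)$ is an *outcome* of the type $\tau$ under an operator if some move of that operator turns a block of type $\tau$ into blocks of types $\tau_1$ and $\tau_2$. Integers $\theta_d(\tau)\ge q+2$ are *thresholds* for a set of operators if, for each of these operators, each $\tau$, and each $d\ge1$,
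$$\theta_d(\tau)\ \ge\ q+1+\sum_{\text{outcomes }(\tau_1,\tau_2)\text{ of }\tau}\max\bigl(\theta_{d-1}(\tau_1),\theta_{d-1}(\tau_2)\bigr).\tag{1}$$

**Lemma 2.** *Let $F$ use only the $q$ variables and have rank at most $d$, and let $\theta$ be thresholds for the operators in $F$. Let $b$ be an unmarked block of type $\tau$ in a state $e$ that has at least $\theta_d(\tau)$ blocks of type $\tau$. Then $e\models F$ if and only if $e-b\models F$.*

The proof is by induction on $F$. Atoms and boolean connectives are immediate.

Let $F=\exists x.F_1$. At most $q$ blocks are marked, so there is an unmarked block $b'\ne b$ of type $\tau$. Exchanging $b$ and $b'$ shows that if $x$ has a witness in $e$, then it has one outside $b$. For $v$ outside $b$, the block $b$ is unmarked in $e[x:=v]$ and all types are unchanged. The induction hypothesis for $F_1$ now gives both directions.

Let $F$ be built by an operator from $F_1$ and $F_2$, which have rank at most $d-1$. The number of unmarked blocks of type $\tau$ other than $b$ is at least the sum in (1). Hence, in any move from $e$ or from $e-b$, some outcome $(\tau_1,\tau_2)$ occurs on at least $\max(\theta_{d-1}(\tau_1),\theta_{d-1}(\tau_2))$ of these blocks. Call such an outcome *frequent*.

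Suppose that a move witnesses $e\models F$. Apply to it an automorphism of $e$ that exchanges $b$ with an unmarked block having a frequent outcome. The result is a witnessing move $(e_1,e_2)$ in which $b$ is one of at least $\theta_{d-1}(\tau_i)$ blocks of type $\tau_i$ in $e_i$, for $i=1,2$. By induction $e_i-b\models F_i$, so $e-b\models F$.

Conversely, suppose that a move witnesses $e-b\models F$. Extend it to a move $(e_1,e_2)$ from $e$ by copying onto $b$ its action on a block with a frequent outcome. The induction hypothesis again applies to $b$ in each $e_i$, so $e_i\models F_i$ and $e\models F$. This proves Lemma 2.

A type has at most $t(B)^2$ outcomes. The numbers $\theta_d=(q+2)(2t(B)^2)^d$ are therefore thresholds for all operators, because $q+1+t(B)^2\theta_{d-1}\le2t(B)^2\theta_{d-1}$. When a sentence is evaluated on $N\cdot B$, all blocks have the same type, and we may place all variables in one block. We obtain the following.

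**Lemma 3.** *Let $N\ge2$. If an $\mathcal L_k$ sentence with $q$ first-order variables and rank $d$ distinguishes $(N-1)\cdot B$ from $N\cdot B$, then $N<(q+2)(2t(B)^2)^d$.*

## 4 Counting Blocks using $k+1$ Set Quantifiers

This section constructs templates whose copies can be counted with $k+1$ sets far beyond the bound of Lemma 3.

Fix $k\ge0$ and put $\varepsilon=1/(8k+8)$. Choose an integer $\ell\ge\max(2,4k)$ large enough that
$$4\ell^2(\ell+1)^{2\sqrt\ell}\le2^{\ell/2}\tag{2}$$
and that every $a\ge2^\ell$ satisfies
$$k+2a^{1-2\varepsilon}\log(a+1)\ \le\ a^{1-\varepsilon}\ \le\ (1-2\varepsilon)(a-1).\tag{3}$$

### 4.1 Records and Tables

The *record* $R_m$ has a root $r$, anchors $c_1,\dots,c_m$, and for each $i$ an *arm*
$$r\to v_{i,1}\to v_{i,2}\to\dots\to v_{i,\ell}\leftarrow c_i .$$
The template $R_\circ$ is $R_1$ with its anchor deleted, so it is a directed path.

Sets $X_1,\dots,X_{k+1}$ give each copy of a record a *value*, namely the array of truth values $X_j(v_{i,p})$. The same applies to $R_\circ$. Writing $a(B)$ for the number of possible values of $B$, we have
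$$a(R_m)=2^{(k+1)\ell m},\qquad a(R_\circ)=2^{(k+1)\ell}.$$

Given a template $B$ with values, the *table* $B^+$ consists of $a(B)\cdot B$ and a new root with an edge to each of the old roots. Its anchors are those of $B$. The value of a table is the *set* of values of its copies of $B$. There are enough copies to realize every nonempty set, so
$$a(B^+)=2^{a(B)}-1 .$$
We write $B^{+h}$ for the result of applying this construction $h$ times.

$$
\begin{aligned}
\mathrm{arm}(x,\bar v)\ \equiv\ & E(x,v_1)\wedge\textstyle\bigwedge_{p<\ell}E(v_p,v_{p+1})\\
\mathrm{eq}_0(x,y)\ \equiv\ & \forall\bar v,\bar w.\ \mathrm{arm}(x,\bar v)\wedge\mathrm{arm}(y,\bar w)\wedge\bigl(\exists z.\,E(z,v_\ell)\wedge E(z,w_\ell)\bigr)\\
&\qquad\Rightarrow\textstyle\bigwedge_{j\le k+1}\bigwedge_{p\le\ell}\bigl(X_j(v_p)\Leftrightarrow X_j(w_p)\bigr)\\
\mathrm{eq}_{h+1}(x,y)\ \equiv\ & \forall u,v.\ \bigl((u=x\wedge v=y)\vee(u=y\wedge v=x)\bigr)\\
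&\qquad\Rightarrow\forall x'.\ E(u,x')\Rightarrow\exists y'.\ E(v,y')\wedge\mathrm{eq}_h(x',y')\\
\mathrm{top}(x)\ \equiv\ & \bigl(\neg\exists y.\,E(y,x)\bigr)\wedge\exists y,z.\ E(x,y)\wedge E(y,z)\\
\Phi_h\ \equiv\ & \exists X_1,\dots,X_{k+1}.\ \forall x,y.\ \mathrm{top}(x)\wedge\mathrm{top}(y)\wedge\mathrm{eq}_h(x,y)\Rightarrow x=y
\end{aligned}
$$

**Fig. 1.** Giving distinct values to all blocks. The sentence $\Phi^\circ_h$ is $\Phi_h$ without the conjunct $\exists z.\,E(z,v_\ell)\wedge E(z,w_\ell)$ in $\mathrm{eq}_0$.

Figure 1 shows how to compare values in first-order logic. The directed paths of length $\ell$ from the root of a record are its arms. Since $\ell\ge2$, the ends of two arms have a common predecessor exactly when they have the same anchor. Thus $\mathrm{eq}_0$ holds for the roots of two records exactly when their values are equal. For $R_\circ$ there is only one arm, so the test on anchors is dropped.

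The formula $\mathrm{eq}_{h+1}$ states both inclusions between two sets of values. By induction, $\mathrm{eq}_h$ compares the values of $h$-fold tables. It contains only one occurrence of $\mathrm{eq}_{h-1}$, so for fixed $k$ its size is linear in $h$.

The nodes without incoming edges are the roots of blocks and the anchors, and no path of length two starts at an anchor. Hence $\mathrm{top}$ defines the roots of blocks. The values of different blocks can be chosen independently, which gives the following.

**Lemma 4.** *The graph $N\cdot R_m^{+h}$ satisfies $\Phi_h$ if and only if $N\le a(R_m^{+h})$. The forest $N\cdot R_\circ^{+h}$ satisfies $\Phi_h^\circ$ if and only if $N\le a(R_\circ^{+h})$.*

### 4.2 Counting Types

Values are defined with $k+1$ sets, whereas types are defined with $k$ sets and a subset of the edges. We call $B$ *good* if
$$a(B)\ge2^\ell\qquad\text{and}\qquad t(B)\le a(B)^{1-2\varepsilon}.$$

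We first show that records are good. An arm has about as many edges as nodes, so deleting edges might appear to be worth one more set. It is worth much less, because the order of the resulting pieces is lost.

In a state, the $\ell$ nodes of an arm fall into directed segments. Up to a bijection of these nodes, the surviving edges are determined by

- which of the edges from the root and from the anchor survive (4 choices);
- the lengths of the segments containing the first and the last node (at most $\ell^2$ choices);
- the multiset of all segment lengths.

The multiset is determined by the multiplicities of the lengths up to $\sqrt\ell$ and by a list of at most $\sqrt\ell$ larger lengths. It therefore has at most $(\ell+1)^{2\sqrt\ell}$ possibilities. By (2), an arm has at most $2^{\ell/2}$ shapes.

Each shape can carry $P_1,\dots,P_k$ in at most $2^{k\ell}$ ways, and the root can carry them in $2^k$ ways. Using $k\le\ell/4$, we get
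$$t(R_m)\ \le\ 2^k\,2^{(k+1/2)\ell m}\ \le\ 2^{(k+3/4)\ell m}\ =\ a(R_m)^{1-2\varepsilon}.$$
The same count with $m=1$ applies to $R_\circ$.

Next let $B$ be good and put $a=a(B)$. In a block of $B^+$, classify each of the $a$ copies of $B$ by its type and by whether its edge from the new root survives. There are $2t(B)$ classes. The type of the block is determined by the number of copies in each class and by the predicates at the new root. By (3),
$$t(B^+)\ \le\ 2^k(a+1)^{2t(B)}\ \le\ 2^{a^{1-\varepsilon}}\ \le\ 2^{(1-2\varepsilon)(a-1)}\ \le\ (2^a-1)^{1-2\varepsilon}.$$
Also $2^a-1\ge a\ge2^\ell$. We have shown the following.

**Lemma 5.** *The templates $R_m$ and $R_\circ$ are good. If $B$ is good, then $B^+$ is good and $\log t(B^+)\le a(B)^{1-\varepsilon}$.*

Now suppose that $B$ is good, and that an $\mathcal L_k$ sentence with $q$ variables and rank $d$ distinguishes $2^a-1$ copies of $B^+$ from $2^a$ copies. Taking logarithms in Lemma 3 and applying Lemma 5 gives
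$$a\ <\ \log(q+2)+d\,(1+2a^{1-\varepsilon})\ \le\ 3(q+d)\,a^{1-\varepsilon}.$$
Dividing by $3a^{1-\varepsilon}$ yields our basic lower bound.

**Proposition 6.** *Let $B$ be good and let $a=a(B)$. If an $\mathcal L_k$ sentence with $q$ first-order variables and rank $d$ distinguishes $(2^a-1)\cdot B^+$ from $2^a\cdot B^+$, then $q+d>a^\varepsilon/3$.*

## 5 Consequences of the Counting Bounds

This section applies Proposition 6 in two ways, first by increasing the number of arms and then by increasing the nesting of tables. It ends with a sharper use of Lemma 2 for formulas whose only additional operator is spatial conjunction.

### 5.1 Every Additional Predicate Adds Expressive Power

Let $a=a(R_m)$. By Lemma 4, the sentence $\Phi_1$ holds in $(2^a-1)\cdot R_m^+$ and fails in $2^a\cdot R_m^+$. Both graphs are acyclic and have in-degree at most two. The sentence does not depend on $m$.

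By Lemma 5 and Proposition 6, an $\mathcal L_k$ sentence that agrees with $\Phi_1$ on these graphs satisfies $q+d>2^{\ell m/8}/3$. This cannot hold for all $m$. Since $\Phi_1$ has $k+1$ set quantifiers, it belongs to $\mathrm{MSO}_{k+1}$, and by Fact 1 it is expressible in $\mathrm{SC}_{k+1}$. This proves our main result.

**Proposition 7.** *For every $k\ge0$ there is a sentence $\exists X_1,\dots,X_{k+1}.\,\psi$, with $\psi$ first-order, that is equivalent to no $\mathcal L_k$ sentence on finite acyclic graphs of in-degree at most two. Consequently, on these graphs:*

1. *for no $n\ge1$ can $\mathrm{SC}_n$ be replaced by $\mathrm{SC}_{n-1}$ in Fact 1, even with no bound on size;*
2. *the hierarchies $\mathrm{SC}_k$, $\mathrm{MSO}_k$ and $\mathcal L_k$ are strict at every level.*

We add three remarks on the scope of this result.

*Infinite universes.* The result also holds for finite edge relations in a countably infinite universe, the usual model of a heap. Add the unused elements to the template as isolated anchors. Section 3 does not use the finiteness of the set of anchors, and Lemmas 4 and 5 are unaffected.

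*Inductive definitions.* The proof of Lemma 2 allows infinite conjunctions and disjunctions, as long as $q$ and $d$ are finite. On finite structures, a least fixpoint of a first-order formula is an infinite disjunction of first-order formulas over a fixed finite set of variables [10]. Proposition 7 therefore remains true if $\mathcal L_k$ is given such fixpoints over $E,P_1,\dots,P_k$ as additional atoms. Reachability is one example.

*Binary predicates.* The restriction to unary auxiliary predicates is necessary, because one full binary predicate $Q$ suffices for all of MSO. Take a sentence whose $n$ set variables have been renamed apart, and choose distinct nodes $z_1,\dots,z_n$ by first-order quantifiers. Read $X_i(x)$ as $Q(z_i,x)$, and replace $\exists X_i.F$ by
$$(\forall u,v.\ Q(u,v)\Rightarrow u=z_i)\circledast_{\{Q\}}F .$$
This leaves an arbitrary subset of row $z_i$ and changes no other row. The finitely many graphs with fewer than $n$ nodes can be handled by a first-order sentence.

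### 5.2 On Forests, Saving a Predicate Has Non-Elementary Cost

For $k\ge1$, the in-degree two in Proposition 7 cannot be lowered to one. To show this we adapt to unordered forests the encoding of automaton runs by a single set [17, 20].

Let $F$ be an MSO sentence of quantifier depth $r$. Number from $1$ to $s$ the depth-$r$ MSO theories of finite trees with a distinguished root. We use the standard fact that there is a constant $c$ with two properties:

- the theory of a tree is a function $\delta$ of how many subtrees of each theory hang from its root, counted up to $c$;
- the truth of $F$ in a forest is determined by how many of its trees have each theory, counted up to $c$.

Indeed, by the composition theorem for MSO [3], each of these trees can be replaced by a fixed representative of its theory. Surplus copies of a representative can then be deleted [12, Lemma 14].

Put $D=s+4$. Given a set $P$, call a node a *checkpoint* if it is in $P$ and has a child in $P$. The *claim* of a checkpoint is the least $j\in\{1,\dots,s\}$ such that it has a descendant in $P$ at distance $j+2$, or $1$ if there is none. Define $\mathrm{comp}(v)$ by applying $\delta$ to the children of $v$, where a checkpoint contributes its claim and any other child $u$ contributes $\mathrm{comp}(u)$. Let $\psi(P)$ state that

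1. every directed path with $2D$ nodes contains a checkpoint;
2. the claim of every checkpoint $v$ equals $\mathrm{comp}(v)$;
3. the theories $\mathrm{comp}(v)$ at the roots make $F$ true.

Under condition 1 the recursion for $\mathrm{comp}$ ends within $2D$ levels, so $\psi$ can be written in first-order logic. If $\psi(P)$ holds, induction from the leaves shows that $\mathrm{comp}(v)$ is the theory of the subtree at $v$. Hence $F$ holds.

Conversely, suppose that $F$ holds. Consider each node $v$ whose depth is divisible by $D$ and from which a path of length $s+2$ starts. Choose one such path, and put into $P$ its nodes at distances $0$, $1$ and $j+2$ from $v$, where $j$ is the theory of the subtree at $v$. Since $3\le j+2\le D-2$, the checkpoints are exactly these nodes $v$, and their claims are correct. Conditions 2 and 3 follow. On a path with $2D$ nodes, one of the first $D$ nodes has depth divisible by $D$ and is followed by at least $D$ nodes, so condition 1 holds too. Together with Fact 1, this gives the following.

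**Proposition 8.** *On finite forests, every MSO sentence is equivalent to a sentence $\exists P.\psi$ with $\psi$ first-order, and hence to an $\mathrm{SC}_1$ sentence.*

We next show that no efficient translation can take advantage of this. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. The numbers $a_h=a(R_\circ^{+h})$ satisfy $a_0\ge2$ and $a_{h+1}=2^{a_h}-1$, so $a_h>\mathrm{tow}(h)$ by induction.

By Lemma 5, the template $R_\circ^{+h}$ is good. By Lemma 4, the sentence $\Phi^\circ_{h+1}$ distinguishes the forests made of $2^{a_h}-1$ and of $2^{a_h}$ copies of $R_\circ^{+(h+1)}$. Proposition 6 then gives the following.

**Proposition 9.** *Fix $k\ge0$. The sentences $\Phi^\circ_{h+1}$ have size $O(h)$ and $k+1$ existential set quantifiers. Every $\mathcal L_k$ sentence equivalent to $\Phi^\circ_{h+1}$ on finite forests has size greater than $\frac13\,\mathrm{tow}(h)^{1/(8k+8)}$.*

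### 5.3 Spatial Conjunction Cannot Reuse Predicates Efficiently

The translation of Fact 1 spends one predicate on each occurrence of a set quantifier, even when the sentence has very few variable names. This section shows that, at polynomial size, such a cost is necessary up to a logarithmic factor. The reason is that a quantifier can overwrite a set, whereas spatial conjunction can only shrink it.

Let $S_m$ be the record with $m$ arms of length two. Let $\mathrm{same}_Y$ be the formula $\mathrm{eq}_0$ written for $\ell=2$ and for the single set $Y$. Figure 2 defines sentences $\Psi_n$ of size $O(n)$ with $2n+1$ set quantifiers and two set variable names. They do not depend on $k$.

$$
\begin{aligned}
C_0(X)\ \equiv\ & \forall x,y.\ \mathrm{top}(x)\wedge\mathrm{top}(y)\wedge X(x)\wedge X(y)\Rightarrow x=y\\
C_{n+1}(X)\ \equiv\ & \exists Y.\ \bigl(\forall y.\ \mathrm{top}(y)\Rightarrow(Y(y)\Leftrightarrow X(y))\bigr)\wedge\forall x.\ \mathrm{top}(x)\Rightarrow\\
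&\quad\exists X.\ \bigl(\forall y.\ \mathrm{top}(y)\Rightarrow\bigl(X(y)\Leftrightarrow (Y(y)\wedge\mathrm{same}_Y(x,y))\bigr)\bigr)\wedge C_n(X)\\
\Psi_n\ \equiv\ & \exists X.\ (\forall y.\,X(y))\wedge C_n(X)
\end{aligned}
$$

**Fig. 2.** Counting records with two reusable set variables.

In $N\cdot S_m$, the formula $C_n(X)$ holds exactly when $X$ contains at most $4^{mn}$ roots. This is clear for $n=0$. In $C_{n+1}$, the set $Y$ agrees with $X$ on the roots, and its values on the arms divide these roots arbitrarily into at most $4^m$ classes. The formula requires $C_n$ of each class, which completes the induction. Thus $N\cdot S_m\models\Psi_n$ if and only if $N\le4^{mn}$.

For the lower bound, consider the tuples of $E,P_1,\dots,P_k$ that are true in a state and contain a node of a given block. Their number depends only on the type $\tau$ of the block. We call it the *weight* $w(\tau)$, and we claim that
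$$\theta_d(\tau)=(q+2)\,3^d\,(d+1)^{w(\tau)}$$
are thresholds for the operators $\circledast_\sigma$.

Take a block of weight $w$ in which $u$ of the true tuples belong to symbols in $\sigma$. Every outcome arises from a division of these $u$ tuples. A division that gives $j$ of them to the first part produces the weights $w-u+j$ and $w-j$. For $d\ge1$, the sum in (1) is therefore at most
$$(q+2)\,3^{d-1}\sum_{j=0}^u\binom uj\bigl(d^{\,w-u+j}+d^{\,w-j}\bigr)\ =\ 2(q+2)\,3^{d-1}d^{\,w-u}(d+1)^u\ \le\ \tfrac23\,\theta_d(\tau).$$
The remaining third of $\theta_d(\tau)$ is at least $q+2$, which proves the claim.

Let an $\mathrm{SC}_k$ sentence with $q$ variables and rank $d$ be equivalent to $\Psi_n$. It distinguishes $4^{mn}$ copies of $S_m$ from $4^{mn}+1$ copies. A block of $S_m$ initially has weight $3m+k(2m+1)$, so Lemma 2 gives
$$4^{mn}\ <\ (q+2)\,3^d\,(d+1)^{3m+k(2m+1)}$$
for every $m$. Taking $m$-th roots and letting $m$ grow yields $4^n\le(d+1)^{2k+3}$. We obtain the following trade-off.

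**Proposition 10.** *The $\mathrm{MSO}_2$ sentences $\Psi_n$, with two set variable names, have size $O(n)$. If an $\mathrm{SC}_k$ sentence of rank $d$ is equivalent to $\Psi_n$ on finite acyclic graphs of in-degree at most two, then*
$$(2k+3)\log(d+1)\ \ge\ 2n .$$
*In particular, a fixed number of auxiliary unary predicates forces exponential size, and polynomial size forces $\Omega(n/\log n)$ such predicates.*

## 6 Related Work

The semantics of spatial conjunction and the use of full auxiliary predicates come from Kuncak and Rinard [11]. Dawar, Gardner and Ghelli [4] study a related graph logic without auxiliary predicates and show that it captures MSO on strings. Marcinkowski [13] separated a version of that logic from the corresponding version of MSO. Antonopoulos and Dawar [1] obtained a separation on forests, and also for separation logic without spatial implication. These results correspond to $k=0$. Our theorem does not imply their separation on forests, and Proposition 8 shows that forests cannot give such a separation for $k\ge1$. Brochenin, Demri and Lozes [2] show that spatial implication on heaps gives full second-order power; our implication may extend only unary predicates.

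The closest result to Proposition 7 is Otto's hierarchy theorem for the number of set quantifiers in existential MSO [16]. It uses grids presented by row and column equivalence relations, which Ganzow and Rubin [7] later used to study order invariance. The graphs $N\cdot R_m$ are sparse analogues of these grids. Figure 2 shows that two reusable variables can already count the columns of such a grid up to an exponential bound with an arbitrarily large base. This is why our construction needs the further level of tables. To our knowledge, the hierarchy with reusable set variables has not been separated before. The alternation hierarchy of Matz and Thomas [15] restricts a different resource, since each of its levels allows any number of variables. Collapses to one existential set quantifier are due to Thomas [20] for words, Potthoff [17] for trees, and Matz [14] for existential MSO on pictures.

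The exchange-and-copy proof of Lemma 2 follows kernelization arguments such as those of Gajarský and Hliněný [6] and Lampis and Mitsou [12]. The former also count isomorphism types, but with a number of labels that grows with the formula. The latter count all subsets of a block. Neither bound is small enough for Proposition 6. Comparing nested encodings with a single recursive occurrence, as in Figure 1, is a standard device used for example by Frick and Grohe [5]. Grohe and Schweikardt [8] prove a non-elementary succinctness gap between MSO and first-order logic; Proposition 9 gives such a gap between every two consecutive numbers of predicates. The factor $(d+1)^w$ in Section 5.3 counts the histories of $w$ bits that can each change once in $d$ rounds, a viewpoint taken from the write-once memories of Rivest and Shamir [19].

## 7 Conclusions

We have shown that spatial conjunction needs, in the worst case, as many auxiliary unary predicates as the monadic sentence has set quantifiers. On finite graphs, fewer predicates lose expressive power, even if they can be quantified repeatedly. On finite forests, one predicate retains the expressive power of MSO, but each predicate saved has a non-elementary worst-case cost in size.

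Two questions remain. We do not know whether some fixed $\mathrm{SC}_k$ expresses every sentence with two set variable names when size is unrestricted. Also, our lower bounds depend on the symmetry of the blocks, so they say nothing about ordered graphs or about auxiliary predicates of higher arity, which can hold an order.

## References

1. T. Antonopoulos and A. Dawar. Separating graph logic from MSO. In *FoSSaCS*, 2009.
2. R. Brochenin, S. Demri, and É. Lozes. On the almighty wand. *Information and Computation*, 211, 2012.
3. B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Information and Computation*, 85, 1990.
4. A. Dawar, P. Gardner, and G. Ghelli. Expressiveness and complexity of graph logic. *Information and Computation*, 205, 2007.
5. M. Frick and M. Grohe. The complexity of first-order and monadic second-order logic revisited. *Annals of Pure and Applied Logic*, 130, 2004.
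6. J. Gajarský and P. Hliněný. Kernelizing MSO properties of trees of fixed height, and some consequences. *Logical Methods in Computer Science*, 11(1), 2015.
7. T. Ganzow and S. Rubin. Order-invariant MSO is stronger than counting MSO in the finite. In *STACS*, 2008.
8. M. Grohe and N. Schweikardt. The succinctness of first-order logic on linear orders. *Logical Methods in Computer Science*, 1(1), 2005.
9. S. Ishtiaq and P. W. O'Hearn. BI as an assertion language for mutable data structures. In *POPL*, 2001.
10. P. G. Kolaitis and M. Y. Vardi. Infinitary logics and 0-1 laws. *Information and Computation*, 98, 1992.
11. V. Kuncak and M. Rinard. On spatial conjunction as second-order logic. MIT CSAIL Technical Report 970, 2004. arXiv:cs/0410073.
12. M. Lampis and V. Mitsou. Fine-grained meta-theorems for vertex integrity. arXiv:2109.10333, 2021.
13. J. Marcinkowski. On the expressive power of graph logic. In *CSL*, 2006.
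14. O. Matz. One quantifier will do in existential monadic second-order logic over pictures. In *MFCS*, 1998.
15. O. Matz and W. Thomas. The monadic quantifier alternation hierarchy over graphs is infinite. In *LICS*, 1997.
16. M. Otto. A note on the number of monadic quantifiers in monadic $\Sigma^1_1$. *Information Processing Letters*, 53:337–339, 1995.
17. A. Potthoff. *Logische Klassifizierung regulärer Baumsprachen*. PhD thesis, Universität Kiel, 1994.
18. J. C. Reynolds. Separation logic: a logic for shared mutable data structures. In *LICS*, 2002.
19. R. L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control*, 55, 1982.
20. W. Thomas. Classifying regular events in symbolic logic. *Journal of Computer and System Sciences*, 25, 1982.
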